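# An Exact Criterion for Locality in Scalable MARL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local planning in networked multi-agent reinforcement learning is justified when an agent's state has little effect on the long-run value of distant rewards. For the average-reward criterion, Chakraborty, Rege, Monteleoni and Chen derive this property from the condition $\rho(H^\pi)<1$ on a matrix of one-step influences. We replace that condition by one that is necessary and sufficient. Let the *gain* $\Gamma$ be the largest factor by which solving the Poisson equation can increase the Hamming–Lipschitz constant of a reward. We prove that on every graph of bounded degree, the first $\kappa$ terms of the Neumann series of $H^\pi$ bound the oscillations of the bias function up to an error $Ce^{-\kappa/(18\Gamma)}$, even when the series diverges. The constant $C$ depends only on $\Gamma$ and the degree, and the decay length is optimal up to a universal factor. Hence a bounded-degree family of networks is value-local exactly when its gains are bounded. If every agent is subject to some noise, bounded gain also forces exponential contraction of the dynamics. As consequences, a bound at one discount factor certifies average-reward locality, and the truncation term in block-coordinate policy improvement loses its factor $n$.

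**Keywords:** Multi-agent reinforcement learning, Poisson equation, decay of influence

## 1. Introduction

A network of $n$ agents has exponentially many joint states, so scalable learning methods restrict each agent to a neighborhood of radius $\kappa$ (Qu et al., 2020, 2022). The error of this restriction is governed by how much an agent's state affects the value of rewards earned more than $\kappa$ hops away. A system is *value-local* when this effect is exponentially small in $\kappa$. For the method to scale, the constants must not depend on $n$.

Under the average-reward criterion, value is measured by the bias function $h^\pi$, which solves the Poisson equation $h^\pi-T^\pi h^\pi=r^\pi-\bar r^\pi$. Qu et al. (2020) prove locality under a Dobrushin row-sum condition. Chakraborty et al. (2026) introduce a policy-dependent influence matrix $H^\pi=E^{\mathrm s}+E^{\mathrm a}\Pi(\pi)$. Write $\delta(f)$ for the vector of single-agent oscillations of $f$. Their main theorem assumes $\rho(H^\pi)<1$ on a compact policy class and has two conclusions. The first is a contraction, $\|\delta((T^\pi)^tf)\|_\infty\le C\lambda^t\|\delta(f)\|_\infty$. The second, for irreducible chains, is the Poisson bound

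$$\delta(h^\pi)\le\sum_{t\ge0}\big((H^\pi)^\top\big)^t\delta(r^\pi).$$

The spectral condition does not identify the systems that are local uniformly in $n$. A line of agents who each copy their predecessor has $\rho(H^\pi)=0$, yet influence crosses the whole line undiminished. The constant $C$ above grows with $n$ in that case. In the other direction, a policy that acts only when all neighbors are active can have $\rho(H^\pi)$ arbitrarily large and still be local. Appendix E gives both examples.

We show that one number decides the question. The *gain* of a policy is

$$\Gamma(\pi)=\sup_{r}\frac{\|\delta(h^\pi)\|_\infty}{\|\delta(r^\pi)\|_\infty}.$$

Bounded gain says only that a bounded effect of each agent on the reward gives a bounded effect of each agent on the value. It refers to no graph and asks for no decay in space or time. Our main result (Theorem 3) shows that on every graph of bounded degree, $\Gamma(\pi)\le\Gamma$ implies

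$$\delta(h^\pi)\le\sum_{t<\kappa}\big((H^\pi)^\top\big)^t\delta(r^\pi)+Ce^{-\kappa/(18\Gamma)}\|\delta(r^\pi)\|_\infty\mathbf 1\qquad\text{for all }\kappa .$$

There is no assumption on $\rho(H^\pi)$, and $C$ does not depend on $n$. The bound controls the combined effect on all distant rewards, including on trees and expanders, where their number grows exponentially with distance. Bounded gain is also necessary for value-locality (Corollary 4).

The same theorem gives a converse. Earlier arguments bound the Poisson solution by first proving contraction. We show that in a noisy network a uniform bound on Poisson solutions implies contraction. The size-independent forms of the two conclusions of Chakraborty et al. are therefore equivalent there.

Section 4 gives ways to bound the gain, and Section 5 applies the theorem to policy improvement.

**Related work.** Recent finite-sample results for average-reward networked MARL still assume the row-sum condition (Zhang et al., 2026). For general Markov chains, Wasserstein contraction after finitely many steps is known to give Lipschitz solutions of the Poisson equation (Hofstadler et al., 2024; Hofstadler, 2026). To our knowledge, neither the reverse implication with size-independent constants nor the implication from bounded gain to spatial decay was known. Appendix A discusses further work and the origins of our tools.

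## 2. Setup and preliminaries

We use the model of Chakraborty et al. (2026). Agent $i\in[n]$ has finite state and action sets $\mathcal S_i$ and $\mathcal A_i$, with products $\mathcal S$ and $\mathcal A$. The kernel and the policy factor as

$$P(s'\mid s,a)=\prod_jP_j(s'_j\mid s,a),\qquad \pi(a\mid s)=\prod_k\pi_k(a_k\mid s).$$

A *system* is such a network together with a policy. Its closed-loop kernel is $P^\pi$, and $Tf(s)=\sum_{s'}P^\pi(s'\mid s)f(s')$. Every function of the state is the expected reward $r^\pi$ for some reward function. Outside Section 5 we therefore write $r$ and $h$ for $r^\pi$ and $h^\pi$.

**Coordinatewise oscillations.** Let $|x-y|$ be the Hamming distance on $\mathcal S$. Put

$$\delta_i(f)=\max_{x_{-i}=y_{-i}}|f(x)-f(y)|,\qquad \|f\|=\max_i\delta_i(f),\qquad \operatorname{osc}(f)=\max f-\min f .$$

Then $\|f\|$ is the Hamming–Lipschitz constant of $f$. We have $\|f\|\le\operatorname{osc}(f)\le\|\delta(f)\|_1$ and $\operatorname{osc}(Tf)\le\operatorname{osc}(f)$. Operator norms refer to $\|\cdot\|$ on functions modulo constants.

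**The influence graph.** Let $E^{\mathrm s}_{j\leftarrow i}$ and $E^{\mathrm a}_{j\leftarrow i}$ be the largest total variation changes in $P_j(\cdot\mid s,a)$ caused by changing only $s_i$ and only $a_i$, respectively. Let $\Pi_{k\leftarrow i}$ be the largest such change in $\pi_k(\cdot\mid s)$ caused by changing only $s_i$. Set $H=E^{\mathrm s}+E^{\mathrm a}\Pi$. We use one result of Chakraborty et al. (2026), their oscillation lemma. It states that for every system and every $f$,

$$\delta(Tf)\le H^\top\delta(f).\tag{1}$$

Draw an edge $i\to j$ when $H_{j\leftarrow i}>0$. Let $\operatorname{dist}(i,j)$ be the directed distance and let $B_t(i)=\{j:\operatorname{dist}(i,j)\le t\}$. The system has *degree at most $\Delta$* if $|B_1(i)|\le\Delta$ for all $i$. In that case $|B_t(i)|\le\Delta^t$.

**The Poisson equation and the gain.** On functions modulo constants, $I-T$ is invertible exactly when $P^\pi$ has a single recurrent class. We then write $R=(I-T)^{-1}$, so that $h=Rr$ is the bias function. The *gain* is $\Gamma(\pi)=\|R\|$. We set $\Gamma(\pi)=\infty$ when $R$ does not exist, and any condition stated in terms of $R$ includes its existence.

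A family of systems is *value-local* if there are $C<\infty$ and $\lambda\in(0,1)$ such that, for every member, every agent $i$ and every integer $L\ge0$,

$$\delta_i(Rr)\le C\lambda^L\|r\|\quad\text{whenever } r \text{ depends only on agents } j \text{ with }\operatorname{dist}(i,j)\ge L.\tag{2}$$

This is the truncation guarantee that Chakraborty et al. draw from their theorem, with constants common to the family. Members may differ in size, graph, kernel and policy.

**Noise and doubling.** A system is *$p$-noisy*, for $p\in(0,1]$, if there is a state $o$ such that

$$\Pr(S'_j=o_j\mid S=s,\ S'_{-j})\ge p\qquad\text{for all } s \text{ and } j .$$

Here $S'$ is the next state. This holds for every policy if $P_j(o_j\mid s,a)\ge p$ for all $j,s,a$. The *doubled system* consists of two independent copies of the system.

**Two norms on perturbations.** For a signed measure $\mu$ on $\mathcal S$ of total mass zero, put

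$$\|\mu\|_W=\sup_{\|f\|\le1}\mu(f),\qquad \|\mu\|_{\mathrm{TV}}=\sup_{\operatorname{osc}(f)\le1}\mu(f).$$

These are the Wasserstein and total variation norms, and $\|\mu\|_{\mathrm{TV}}\le\|\mu\|_W$. We write $\mathbf e_x$ for the point mass at $x$ and $\mu T^t$ for the measure $f\mapsto\mu(T^tf)$. Then $\|T^t\|=\max_{|x-y|=1}\|(\mathbf e_x-\mathbf e_y)T^t\|_W$.

## 3. Poisson gain and locality

This section passes from bounded gain to locality in two steps. The first handles rewards of bounded range of values. The second handles sums of many rewards. All proofs are in Appendix B.

**Lemma 1 (Tapered truncation).** *Let $\Gamma\ge1$ and $\Gamma(\pi)\le\Gamma$. For each integer $\kappa\ge0$ there are weights $c_t\in[0,1]$, depending only on $\Gamma$ and $\kappa$, such that $Q_\kappa=\sum_{t<\kappa}c_tT^t$ satisfies*

$$\|Rf-Q_\kappa f\|\le3\Gamma e^{-\kappa/(6\Gamma)}\operatorname{osc}(f)\qquad\text{for all } f .$$

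**A two-agent example.** The taper is needed. Let two binary agents update by $s_1'=s_2$ and $s_2'=1-s_1$. This map is a Hamming isometry that cycles through all four states. Thus $\rho(H)=1$ and $\|T^tf\|=\|f\|$ for every $t$, so $\sum_tT^tf$ diverges for nonconstant $f$. But $I+T+T^2+T^3=0$ modulo constants. This gives $R=(3I+2T+T^2)/4$ and $\Gamma(\pi)\le3/2$.

Lemma 1 does not give (2). A sum of rewards over the agents at distance $L$ can have oscillation exponential in $L$, which overwhelms the factor $e^{-L/(6\Gamma)}$. We must exclude a perturbation that rarely survives but reaches very many agents when it does. The next result does this.

**Proposition 2 (Decomposition of long-run influence).** *Let $\Gamma\ge1$ and $\Gamma(\pi)\le\Gamma$, and let the degree be at most $\Delta$. There is $C_1=C_1(\Gamma,\Delta)$ such that, for every $\mu$ of mass zero and every $t\ge0$,*

$$\|\mu T^t\|_W\le6\Gamma e^{-t/(12\Gamma)}\|\mu\|_W+C_1\|\mu\|_{\mathrm{TV}}.\tag{3}$$

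The difficulty is that the gain bounds only a signed sum over time, in which large terms could cancel. To prevent this, we perturb a random set of agents and build a nonnegative reward from the same random set. On average this reward is small at every state chosen independently of the set, but it detects the perturbation along the perturbed trajectory.

**Theorem 3 (Poisson decay and contraction from bounded gain).** *Let $\Gamma\ge1$, and consider any system with $\Gamma(\pi)\le\Gamma$. For every reward $r$ and integer $\kappa\ge0$, there is a surrogate $\widehat h_\kappa=\sum_{t<\kappa}u_tT^tr$ such that*

$$\|h-\widehat h_\kappa\|\le\varepsilon_\kappa,\qquad\text{and hence}\qquad \delta(h)\le\sum_{t<\kappa}(H^\top)^t\delta(r)+\varepsilon_\kappa\mathbf 1,\tag{4}$$

*with $\varepsilon_\kappa$ as in (a) or (b). In each case the weights $u_t\in[0,1]$ depend only on $\Gamma$ and $\kappa$.*

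*(a) On every graph, one can take $\varepsilon_\kappa=3\Gamma e^{-\kappa/(6\Gamma)}\operatorname{osc}(r)$. Moreover,*

$$\delta_i(h)\le6\Gamma\sum_je^{-\operatorname{dist}(i,j)/(6\Gamma)}\,\delta_j(r).\tag{5}$$

*(b) If the degree is at most $\Delta$, one can take $\varepsilon_\kappa=Ce^{-\kappa/(18\Gamma)}\|r\|$, where $C=C(\Gamma,\Delta)$.*

*(c) Suppose that the degree is at most $\Delta$, and that either the system is $p$-noisy or the doubled system has gain at most $\Gamma$. Then*

$$\|T^tf\|\le C'\lambda^t\|f\|\qquad\text{for all } f \text{ and } t.\tag{6}$$

*Here $C'$ and $\lambda<1$ depend only on $\Gamma$, $\Delta$ and, in the noisy case, $p$.*

The constants do not involve $n$, and they are uniform over any policy class with bounded gain. Compactness and irreducibility are not needed. The theorem compares with that of Chakraborty et al. as follows.

- *The hypothesis is strictly weaker.* Their assumption bounds the gain of the system and of its double (Proposition 5(a)). Appendix E.2 has bounded gain on networks of every size with $\rho(H)$ as large as desired.
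- *Their conclusions are recovered.* Letting $\kappa\to\infty$ in (4) gives their Poisson bound exactly. Part (c) gives their policy-uniform contraction, though not with their specific rate.
- *The decay length is optimal up to a universal factor.* In Appendix E.1 the gain is at most $\Gamma$ and the influence at distance $L$ equals $(1-1/\Gamma)^L$.

**Corollary 4 (Exact criterion).** *For a family of systems of bounded degree, the following are equivalent:*

1. *the gains are bounded;*
2. *the family is value-local.*

*If all members are $p$-noisy for a common $p$, these are also equivalent to*

3. *the contraction (6) holds with common constants.*

*Without noise, condition 3 holds if and only if the doubled systems have bounded gains.*

*If all members satisfy $|B_t(i)|\le v(t)$ with $\log v(t)=o(t)$, then conditions 1 and 2 are also equivalent to each of*

4. *$\delta_i(Rr)\le C\sum_j\lambda^{\operatorname{dist}(i,j)}\delta_j(r)$ for all $i$ and $r$, with common $C$ and $\lambda<1$;*
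5. *each member has a nonnegative matrix $G$ with $\delta(Rr)\le G^\top\delta(r)$ for all $r$, and the column sums of these matrices are bounded.*

The last equivalence leaves a gap in the possible rates. On a $D$-dimensional lattice, if influence on the value of every reward is bounded by $(1+\operatorname{dist})^{-D-\epsilon}$ up to a constant, then it decays exponentially.

**Dense interactions and row sums.** Part (a) remains informative when $H$ has full support but decays in some metric. Lemma 1 also has an $\ell_1$ version, which covers row-sum conditions such as that of Qu et al. (2020). Both variants are in Appendix B.6.

## 4. Controlling the gain via discounted values

Theorem 3 applies to any bound on the gain, however it is obtained. We give three. For $\gamma\in(0,1)$, let $M_\gamma=(1-\gamma)\sum_{t\ge0}\gamma^tT^t$. This operator sends a reward to its normalized discounted value.

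**Proposition 5 (Bounds on the gain).**

*(a) If $\rho(H)<1$, the system and its double have gain at most $\|(I-H^\top)^{-1}\|_{\infty\to\infty}$.*

*(b) Let $\ell=\gamma/(1-\gamma)$. If $\|M_\gamma\|\le\beta<1$, then $\Gamma(\pi)\le\ell\beta/(1-\beta)$. Conversely, if $\ell\ge3\Gamma(\pi)$, then $\|M_\gamma\|\le1/2$.*

*(c) Suppose that $\mathcal S=\{0,1\}^n$, that $R$ exists, and that $T$ preserves increasing functions. Then $\Gamma(\pi)=\|Rr_0\|$ for the single reward $r_0(s)=\sum_js_j$.*

By (b) and Corollary 4, a bounded-degree family is value-local if and only if there is one discount factor with $\|M_\gamma\|\le1/2$ throughout the family. A Dobrushin-type contraction test thus becomes exact when it is applied to the discounted occupancy kernel.

Part (c) covers softmax coordination policies with $s_j'=a_j$ and logit differences that increase with the state. For these, one Poisson equation determines the gain at any given temperature.

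**What a local test can decide.** The gain is a global quantity, and we do not claim an efficient way to compute it in general. An exact criterion has to be global. Appendix E.3 shows that a test which checks neighborhoods of a fixed radius must either reject some system of gain one or accept some system of infinite gain.

## 5. Localized evaluation and block-coordinate improvement

We now apply the surrogate of Theorem 3(b) to the oracle update of Chakraborty et al. Fix an agent $k$ and a step parameter $\eta>0$. Define

$$\widehat g(s,a_k)=\mathbb E_{a_{-k}\sim\pi_{-k}(\cdot\mid s)}\Big[r(s,a)+\sum_yP(y\mid s,a)\widehat h_\kappa(y)\Big].$$

Set $\pi_k'(\cdot\mid s)\propto\pi_k(\cdot\mid s)\exp(\widehat g(s,\cdot)/\eta)$ and leave the other agents unchanged.

**Theorem 6 (One-block improvement).** *Under the assumptions of Theorem 3(b), with $e_k=\sum_jE^{\mathrm a}_{j\leftarrow k}$,*

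$$\bar r^{\pi'}-\bar r^\pi\ \ge\ \eta\,\mathbb E_{S\sim d^{\pi'}}\mathrm{KL}\big(\pi'_k(\cdot\mid S)\,\|\,\pi_k(\cdot\mid S)\big)-\frac{C^2e_k^2\|r^\pi\|^2}{8\eta}\,e^{-\kappa/(9\Gamma)} .$$

*Here $d^{\pi'}$ is the stationary distribution under $\pi'$.*

The earlier guarantee assumes exponential decay of the powers of $H$, and its truncation term is proportional to $n$. Here the network enters only through $\Gamma$, $\Delta$ and the total effect $e_k$ of one action. As in the earlier work, the surrogate is an oracle quantity, and we do not analyze its estimation from samples.

## 6. Conclusion

On graphs of bounded degree, value-locality is equivalent to a uniform Lipschitz bound on Poisson solutions, and the worst-case decay length is of the order of that bound. In noisy networks both properties are equivalent to exponential contraction. The spectral condition $\rho(H^\pi)<1$ is one way to obtain such a bound.

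We have not optimized the prefactor in Theorem 3(b), which is exponential in $\Gamma$, or the rate in Theorem 3(c). We leave open whether the prefactor can be made independent of the degree.

## Appendix A. Related work

For discounted problems, the finite speed of propagation already gives decay, at a rate set by the discount factor (Qu et al., 2022; D. Wang et al., 2026; W. Wang et al., 2026). That rate degenerates in the average-reward limit.

For probabilistic cellular automata, Maes and Shlosman (1991) give space-time criteria for ergodicity that go beyond the one-step Dobrushin condition. Louis (2004) characterizes exponential ergodicity for attractive automata on $\mathbb Z^d$, and Bérard (2021) does so for one-dimensional automata with positive rates. Our hypothesis concerns only the Poisson equation, and we assume no monotonicity or lattice structure.

The gain itself is a known quantity. It is a Stein factor, and its finiteness is the Lipschitzian spectral gap condition used by Guillin et al. (2009). What is new here is what it implies for networked systems.

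Several of our tools have classical models:

- Deducing decay of an inverse by polynomial approximation goes back to Demko et al. (1984). Hastings (2004) derives locality from a spectral gap and finite propagation speed. Lemma 1 is in this tradition.
- Inequalities of the form (3) originate with Doeblin and Fortet (1937).
- The passage from a summed bound to exponential decay follows the idea of Datko (1970).
- The combined norm in the noisy case of Theorem 3(c) follows Hairer and Mattingly (2011).
- Doubling to exclude periodicity is the usual product test for weak mixing.

The main new step is the random-reward argument in Proposition 2.

## Appendix B. Proofs from Section 3

### B.1 Preliminaries

We use two standard results.

*Kantorovich–Rubinstein duality* (Villani, 2009, Chapter 5). An optimal coupling of the positive and negative parts of a mass-zero measure $\mu$ gives numbers $c_{xy}\ge0$, for $x\ne y$, with

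$$\mu=\sum c_{xy}(\mathbf e_x-\mathbf e_y),\qquad\sum c_{xy}=\|\mu\|_{\mathrm{TV}},\qquad\sum c_{xy}|x-y|=\|\mu\|_W.\tag{7}$$

*The Efron–Stein inequality* (Boucheron et al., 2013, Theorem 3.1). Let $Z$ be a bounded function of independent variables $X_1,\dots,X_N$. If each $Z_l$ is a bounded function of the variables other than $X_l$, then $\operatorname{Var}Z\le\sum_l\mathbb E(Z-Z_l)^2$.

We also use *pinning*. Fix a reference state. For $B\subseteq[n]$, let $f^B(s)$ be the value of $f$ after the coordinates of $s$ in $B$ are replaced by their reference values. Then

$$\|f^B\|\le\|f\|,\qquad |f-f^B|\le\sum_{j\in B}\delta_j(f),\qquad \delta_i(T^tf^B)=0\ \text{ if } B\supseteq B_t(i).\tag{8}$$

The last statement follows by iterating (1). Taking $B=B_t(i)$ gives $\delta_i(T^tf)\le\operatorname{osc}(f-f^B)$. So, when the degree is at most $\Delta$,

$$\|T^t\|\le2\Delta^t.\tag{9}$$

### B.2 Proof of Lemma 1

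Put $b=\lceil2e\Gamma\rceil$ and $A=\frac1b\sum_{t<b}T^t$. Modulo constants, $A=\frac1bR(I-T^b)$, and these operators commute. Each application of $I-T^b$ at most doubles the oscillation. Hence, for every integer $q\ge0$,

$$\|A^qf\|\le(\Gamma/b)^q\,\|(I-T^b)^qf\|\le(2\Gamma/b)^q\operatorname{osc}(f)\le e^{-q}\operatorname{osc}(f).\tag{10}$$

Let $\tau$ be a sum of $q$ independent uniform variables on $\{0,\dots,b-1\}$. Then $A^q=\mathbb E\,T^\tau$. Since $R(I-T^\tau)=\sum_{t<\tau}T^t$, we have

$$R-RA^q=\sum_{t\ge0}\Pr(\tau>t)\,T^t.$$

Take $q=\lfloor\kappa/(6\Gamma)\rfloor$ and $c_t=\Pr(\tau>t)$. Since $b-1<6\Gamma$, we have $\tau\le\kappa$, so $c_t=0$ for $t\ge\kappa$. Thus

$$R-Q_\kappa=RA^q.\tag{11}$$

By (10), $\|RA^qf\|\le\Gamma e^{-q}\operatorname{osc}(f)\le3\Gamma e^{-\kappa/(6\Gamma)}\operatorname{osc}(f)$. ∎

### B.3 Proof of Proposition 2

Put $m=\lceil6\Gamma\rceil$ and $V=\Delta^m$. Steps 1–4 show that there is $C_0=C_0(\Gamma,\Delta)$ such that, for all states $x,y$,

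$$\sum_{t=0}^m\|(\mathbf e_y-\mathbf e_x)T^t\|_W\le3\Gamma|x-y|+C_0.\tag{12}$$

**Step 1: parameters.** For an integer $N\ge1$, set

$$K=\log\big(6(m+1)V\big),\qquad\kappa=\lceil6\Gamma\log(18NV)\rceil,\qquad\sigma=V\sqrt{(m+1)N}.$$

As $N\to\infty$ we have $\kappa=O(\log N)$ and $\sigma=O(\sqrt N)$. We can therefore fix $N=N(\Gamma,\Delta)$ so that

$$K(m+1+\kappa)\sigma\le N/3.\tag{13}$$

**Step 2: a random reward.** Fix $x\ne y$ and let $D=|x-y|$. For $0\le t\le m$, choose $g_t$ with $\|g_t\|\le1$ and

$$T^tg_t(y)-T^tg_t(x)=\|(\mathbf e_y-\mathbf e_x)T^t\|_W.$$

Let $\omega=(i_1,\dots,i_N)$ consist of independent uniform samples from $\{i:x_i\ne y_i\}$. Let $g_t^\omega$ be $g_t$ pinned on $\bigcup_lB_m(i_l)$. Define

$$\bar g_t=\mathbb E_\omega\, g_t^\omega,\qquad F_\omega=\max_{0\le t\le m}|\bar g_t-g_t^\omega|,\qquad\Phi=\sum_{t=0}^mT^t\bar g_t .$$

By (8), both $g_t^\omega$ and $\bar g_t$ have seminorm at most one and lie within $NV$ of $g_t$ pointwise. Therefore

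$$\|F_\omega\|\le2,\qquad0\le F_\omega\le2NV.\tag{14}$$

Fix a state $s$. Omitting one sample changes the pinned set in at most $V$ agents, so it changes $g_t^\omega(s)$ by at most $V$. The Efron–Stein inequality gives $\operatorname{Var}_\omega g_t^\omega(s)\le NV^2$. Hence

$$\mathbb E_\omega F_\omega(s)\le\Big(\sum_{t=0}^m\operatorname{Var}_\omega g_t^\omega(s)\Big)^{1/2}\le\sigma\qquad\text{for every } s.\tag{15}$$

**Step 3: testing the gain.** Define the function

$$U_\omega=\sum_{t=0}^mT^tF_\omega+Q_\kappa T^{m+1}F_\omega.$$

Modulo constants, $RF_\omega-U_\omega=(R-Q_\kappa)T^{m+1}F_\omega$. Lemma 1, (14) and the choice of $\kappa$ give

$$\|U_\omega\|\le2\Gamma+3\Gamma e^{-\kappa/(6\Gamma)}\cdot2NV\le\tfrac73\Gamma.\tag{16}$$

Fix any state $z$ that does not depend on $\omega$. Let $z^\omega$ be $z$ with coordinates $i_1,\dots,i_N$ set to their values in $y$.

The function $U_\omega$ is a combination of at most $m+1+\kappa$ terms $T^tF_\omega$, with weights in $[0,1]$ that do not depend on $\omega$. So (15) gives

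$$\mathbb E_\omega U_\omega(z)\le(m+1+\kappa)\sigma.\tag{17}$$

At $z^\omega$, we drop the nonnegative term $Q_\kappa T^{m+1}F_\omega$ and use $F_\omega\ge\bar g_t-g_t^\omega$ in the $t$-th term of the sum. This gives

$$U_\omega(z^\omega)\ge\Phi(z^\omega)-\sum_{t=0}^mT^tg_t^\omega(z^\omega)=\Phi(z^\omega)-\sum_{t=0}^mT^tg_t^\omega(z).$$

The equality holds because, by (8), $T^tg_t^\omega$ does not depend on the coordinates $i_1,\dots,i_N$ when $t\le m$. The last sum has expectation $\Phi(z)$. Combining this with (16) and (17), we obtain

$$\mathbb E_\omega\Phi(z^\omega)-\Phi(z)\le\tfrac73\Gamma\,\mathbb E_\omega|z^\omega-z|+(m+1+\kappa)\sigma\qquad\text{for every } z.\tag{18}$$

**Step 4: moving from $x$ to $y$.** Let $J=\lceil KD/N\rceil$, and let $\omega_1,\dots,\omega_J$ be independent copies of $\omega$. Put $z_0=x$ and $z_l=z_{l-1}^{\omega_l}$. Each coordinate changes at most once, so $\sum_l|z_l-z_{l-1}|\le D$. Apply (18) conditionally on each $z_{l-1}$ and sum. By (13) and $K\ge1$,

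$$\mathbb E\Phi(z_J)-\Phi(x)\le\tfrac73\Gamma D+\Big(\frac{KD}N+1\Big)(m+1+\kappa)\sigma\le\tfrac73\Gamma D+\frac D3+\frac N3.$$

Also $\mathbb E|z_J-y|=D(1-1/D)^{NJ}\le De^{-K}$, and $\|\Phi\|\le2(m+1)V$ by (9). The choice of $K$ then gives $\Phi(y)-\mathbb E\Phi(z_J)\le D/3$. Since $\Gamma\ge1$,

$$\Phi(y)-\Phi(x)\le3\Gamma D+N.$$

Replacing each $\bar g_t$ by $g_t$ changes the left side by at most $2(m+1)NV$. This proves (12) with $C_0=N+2(m+1)NV$.

**Step 5: iteration.** By (7), inequality (12) extends to every measure $\mu$ of mass zero:

$$\sum_{t=0}^m\|\mu T^t\|_W\le3\Gamma\|\mu\|_W+C_0\|\mu\|_{\mathrm{TV}}.$$

Write $a_t=\|\mu T^t\|_W$ and $\theta=C_0\|\mu\|_{\mathrm{TV}}$. Total variation does not increase under $T$, so applying this inequality to $\mu T^u$ gives

$$a_u+a_{u+1}+\dots+a_{u+m}\le3\Gamma a_u+\theta\qquad\text{for all } u\ge0.\tag{19}$$

Since $m\ge6\Gamma$, for each $u$ some $u'\in\{u+1,\dots,u+m\}$ satisfies $a_{u'}\le a_u/2+\theta$. We thus obtain times $0=t_0<t_1<\cdots$, with gaps at most $m$, such that $a_{t_j}\le2^{-j}a_0+2\theta$.

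Given $t$, choose $j$ with $t_j\le t<t_{j+1}$. Then $j>t/m-1$, and (19) gives

$$a_t\le3\Gamma a_{t_j}+\theta\le6\Gamma\,2^{-t/m}a_0+7\Gamma\theta.$$

Finally, $m\le7\Gamma$ implies $2^{-t/m}\le e^{-t/(12\Gamma)}$. This proves (3) with $C_1=7\Gamma C_0$. ∎

### B.4 Proof of Theorem 3

The second inequality in (4) follows from the first, by (1) and $0\le u_t\le1$.

**Part (a).** Take $\widehat h_\kappa=Q_\kappa r$ and apply Lemma 1.

To prove (5), fix $i$. Suppose that $f$ depends only on agents at distance at least $L$ from $i$. Then the $i$-th entry of $(H^\top)^t\delta(f)$ vanishes for $t<L$, so (4) with $\kappa=L$ gives

$$\delta_i(Rf)\le3\Gamma e^{-L/(6\Gamma)}\operatorname{osc}(f).\tag{20}$$

Let $r_L$ be $r$ pinned on $\{j:\operatorname{dist}(i,j)<L\}$. Then

$$r=\sum_{L=0}^{n-1}(r_L-r_{L+1})+r_n.$$

The function $r_L-r_{L+1}$ depends only on agents at distance at least $L$. By (8), its oscillation is at most $2\sum_{j:\operatorname{dist}(i,j)=L}\delta_j(r)$. The function $r_n$ depends only on agents unreachable from $i$, so letting $L\to\infty$ in (20) gives $\delta_i(Rr_n)=0$. Applying (20) to the other terms and summing proves (5).

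**Part (b).** Apply (3) to $\mathbf e_x-\mathbf e_y$ with $|x-y|=1$. This gives

$$\|T^t\|\le C_2:=6\Gamma+C_1\qquad\text{for all } t.\tag{21}$$

Let $\kappa'=\lfloor\kappa/3\rfloor$ and $u=\kappa-\kappa'$. Define

$$\widehat h_\kappa=\sum_{t<u}T^tr+Q_{\kappa'}T^ur,\qquad\text{so that}\qquad h-\widehat h_\kappa=(R-Q_{\kappa'})T^ur.$$

Fix $x,y$ with $|x-y|=1$. Define a measure of mass zero by

$$\mu(f)=(R-Q_{\kappa'})f(x)-(R-Q_{\kappa'})f(y).$$

Lemma 1 gives $\|\mu\|_{\mathrm{TV}}\le3\Gamma e^{-\kappa'/(6\Gamma)}$. The operator $A^q$ in (11) is a convex combination of powers of $T$, so (21) gives $\|\mu\|_W\le\Gamma C_2$. By (3),

$$|\mu(T^ur)|\le\Big(6\Gamma^2C_2\,e^{-u/(12\Gamma)}+3\Gamma C_1e^{-\kappa'/(6\Gamma)}\Big)\|r\|.$$

Since $u\ge2\kappa/3$ and $\kappa'\ge\kappa/3-1$, the right side is at most $Ce^{-\kappa/(18\Gamma)}\|r\|$ with $C=6\Gamma^2C_2+4\Gamma C_1$. Maximizing over $x,y$ proves (b).

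**Part (c), noisy case.** Let $x\ne y$ and $D=|x-y|$. Let $B$ be the union of the balls $B_1(i)$ over the agents where $x$ and $y$ differ, so that $|B|\le D\Delta$.

By (1), the next state outside $B$ has the same law from $x$ as from $y$. The noise assumption, the tower property and the chain rule give $\Pr(S'_B=o_B\mid S'_{B^c})\ge p^{|B|}$ from either state. The two transition laws therefore share mass at least $p^{D\Delta}$. Hence

$$\|(\mathbf e_x-\mathbf e_y)T^t\|_{\mathrm{TV}}\le1-p^{D\Delta}\qquad\text{for all } t\ge1.$$

Put $t_*=\lceil12\Gamma\log(24\Gamma)\rceil$, $\alpha=p^{4C_1\Delta}$ and $\beta=\alpha/(2C_1)$. Define

$$\|\mu\|_\beta=\|\mu\|_{\mathrm{TV}}+\beta\|\mu\|_W.$$

For $\nu=(\mathbf e_x-\mathbf e_y)T^{t_*}$, inequality (3) gives $\|\nu\|_W\le D/4+C_1$. There are two cases.

- If $D\le4C_1$, then $\|\nu\|_\beta\le1-\alpha/2+\beta D/4\le(1-\alpha/2)(1+\beta D)$.
- If $D>4C_1$, then $\beta D>2\alpha$, and $\|\nu\|_\beta\le1+\beta D/2\le\frac{1+\alpha}{1+2\alpha}(1+\beta D)$.

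In both cases $\|\nu\|_\beta\le(1-\alpha/3)(1+\beta D)$. By (7), it follows that $\|\mu T^{t_*}\|_\beta\le(1-\alpha/3)\|\mu\|_\beta$ for every $\mu$ of mass zero. Since $\beta\|\mu\|_W\le\|\mu\|_\beta\le(1+\beta)\|\mu\|_W$, iterating and using (21) gives

$$\|T^t\|\le C_2(1+1/\beta)(1-\alpha/3)^{\lfloor t/t_*\rfloor}.$$

**Part (c), doubled case.** Fix $x,y$ with $|x-y|=1$, and write $\nu_t=(\mathbf e_x-\mathbf e_y)T^t$. Let $0\le f\le1$ and $q\ge1$. Apply (10) to the doubled system and the function $f(s)f(s')$. With $b$ and $\tau$ as in Appendix B.2, the function

$$G(s,s')=\mathbb E\big[T^\tau f(s)\,T^\tau f(s')\big]$$

satisfies $\|G\|\le e^{-q}$. Therefore

$$\mathbb E\big[\nu_\tau(f)^2\big]=G(x,x)-G(x,y)-G(y,x)+G(y,y)\le2e^{-q}.$$

Some value $t'<qb$ of $\tau$ has probability at least $1/(qb)$, and $t'$ does not depend on $f$. Hence

$$\|\nu_{qb}\|_{\mathrm{TV}}\le\|\nu_{t'}\|_{\mathrm{TV}}\le(2qb\,e^{-q})^{1/2}.$$

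For $t\ge2b$, take $q=\lfloor t/(2b)\rfloor$. Apply (3) to $\nu_{qb}$ over the remaining $t-qb\ge qb$ steps, and use (21). This gives

$$\|\nu_t\|_W\le6\Gamma C_2e^{-qb/(12\Gamma)}+C_1(2qb\,e^{-q})^{1/2}.$$

The right side decays exponentially in $t$, with constants depending only on $\Gamma$ and $\Delta$. For $t<2b$, use (21). ∎

### B.5 Proof of Corollary 4

Taking $L=0$ in (2) shows that 2 implies 1. Conversely, if $r$ is as in (2), the $i$-th entry of the sum in (4) vanishes for $\kappa=L$. So Theorem 3(b) shows that 1 implies 2.

Under condition 3, the series $\sum_tT^t$ converges to $R$ and the gain is at most $C'/(1-\lambda)$. The doubled system also satisfies (6). Indeed, averaging a function over the evolution of one copy does not increase its seminorm as a function of the other copy. So condition 3 bounds the doubled gains as well. The reverse implications are Theorem 3(c). Here the gain of a system is at most that of its double, as one sees by taking rewards that depend on one copy.

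Finally, (5) shows that 1 implies 4. Subexponential growth gives $\sum_tv(t)\lambda^t<\infty$, so 4 implies 5. Under condition 5 the gain is at most the largest column sum of $G$, so 5 implies 1. ∎

### B.6 Dense interactions and row sums

**Dense interactions.** Let $\Gamma\ge1$ and $\Gamma(\pi)\le\Gamma$. Suppose that a metric $\varrho$ on the agents satisfies $\sum_jH_{j\leftarrow i}e^{\varrho(i,j)}\le\Lambda$ for all $i$, where $\Lambda\ge2$. Let $r$ depend only on agents $j$ with $\varrho(i,j)\ge L$.

By the triangle inequality, the $i$-th entry of $(H^\top)^t\delta(r)$ is at most $\Lambda^te^{-L}\operatorname{osc}(r)$. Theorem 3(a) with $\kappa=\lfloor L/(2\log\Lambda)\rfloor$ gives

$$\delta_i(h)\le\big(e^{-L/2}+4\Gamma e^{-L/(12\Gamma\log\Lambda)}\big)\operatorname{osc}(r).$$

**Row sums.** Suppose instead that $\|\delta(Rf)\|_1\le\Gamma\|\delta(f)\|_1$ for all $f$, with $\Gamma\ge1$. This holds with $\Gamma=1/(1-\lambda)$ whenever (1) holds for a matrix with row sums at most $\lambda<1$. In the notation of Appendix B.2,

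$$\operatorname{osc}(RA^qr)\le(2/b)^q\operatorname{osc}(R^{q+1}r)\le\Gamma e^{-q}\|\delta(r)\|_1.$$

Suppose that $s$ and $s'$ agree at every agent from which an argument of $r$ can be reached in fewer than $\kappa$ hops. Then $Q_\kappa r(s)=Q_\kappa r(s')$, so (11) gives

$$|h(s)-h(s')|\le3\Gamma e^{-\kappa/(6\Gamma)}\|\delta(r)\|_1.$$

## Appendix C. Proofs from Section 4

**Proof of Proposition 5(a).** By (1), the series $\sum_tT^tf$ converges modulo constants, and its oscillation vector is at most $(I-H^\top)^{-1}\delta(f)$. Its sum is $Rf$. The influence matrix of the doubled system consists of two diagonal blocks equal to $H$, so the same bound applies. The bound is continuous in $\pi$, so it is uniform on a compact class on which $\rho(H^\pi)<1$.

**Proof of (b).** Since $M_\gamma^{-1}=I+\ell(I-T)$, we have

$$I-M_\gamma=\ell(I-T)M_\gamma.$$

If $\|M_\gamma\|\le\beta<1$, the left side is invertible modulo constants. Then $R=\ell M_\gamma(I-M_\gamma)^{-1}$, which has norm at most $\ell\beta/(1-\beta)$.

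Conversely, if $\ell\ge3\Gamma(\pi)$, then $M_\gamma=\ell^{-1}R(I-M_\gamma)$ gives $\|M_\gamma\|\le(1+\|M_\gamma\|)/3$. Hence $\|M_\gamma\|\le1/2$.

**Proof of (c).** Modulo constants, $R=\lim_{\gamma\uparrow1}\sum_t\gamma^tT^t$, so $R$ preserves increasing functions. If $\|f\|\le1$, both $r_0+f$ and $r_0-f$ are increasing. Then so are $Rr_0\pm Rf$, which gives $\delta(Rf)\le\delta(Rr_0)$. Since $\|r_0\|=1$, the claim follows. ∎

## Appendix D. Proofs from Section 5

**Proof of Theorem 6.** The policies $\pi'$ and $\pi$ have the same supports, so $P^{\pi'}$ also has a single recurrent class. Define $g$ in the same way as $\widehat g$, with $h^\pi$ in place of $\widehat h_\kappa$. By the Poisson equation, at every state,

$$\langle\pi'_k-\pi_k,g\rangle=r^{\pi'}+T^{\pi'}h^\pi-h^\pi-\bar r^\pi.$$

The mean of the right side under $d^{\pi'}$ is $\bar r^{\pi'}-\bar r^\pi$.

Take two joint actions that differ only at $k$, and couple the next states maximally in each coordinate. The expected Hamming distance is at most $e_k$. Thus $\widehat g(s,\cdot)-g(s,\cdot)$ has oscillation at most $e_k\varepsilon_\kappa$.

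Fix $s$, and let $v$ be the total variation distance between $\pi_k'(\cdot\mid s)$ and $\pi_k(\cdot\mid s)$. The form of the update and Pinsker's inequality give

$$\langle\pi'_k-\pi_k,\widehat g\rangle=\eta\,\mathrm{KL}(\pi'_k\|\pi_k)+\eta\,\mathrm{KL}(\pi_k\|\pi'_k)\ge\eta\,\mathrm{KL}(\pi'_k\|\pi_k)+2\eta v^2.$$

Therefore

$$\langle\pi'_k-\pi_k,g\rangle\ge\eta\,\mathrm{KL}(\pi'_k\|\pi_k)+2\eta v^2-e_k\varepsilon_\kappa v\ge\eta\,\mathrm{KL}(\pi'_k\|\pi_k)-\frac{e_k^2\varepsilon_\kappa^2}{8\eta}.$$

Average under $d^{\pi'}$ and insert $\varepsilon_\kappa$ from Theorem 3(b). ∎

## Appendix E. Miscellaneous results

### E.1 Example: the decay length is of the order of the gain

Place binary agents $1,\dots,n$ on a line. Agent 1 draws a fair bit at each step. Agent $j+1$ copies $s_j$ with probability $\lambda\in(0,1]$ and otherwise draws a fair bit. The only nonzero entries of $H$ are $H_{j+1\leftarrow j}=\lambda$, so $\rho(H)=0$. Modulo constants,

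$$Rs_j=\sum_{t=0}^{j-1}\lambda^ts_{j-t}.$$

Proposition 5(c) gives $\Gamma(\pi)=\sum_{t<n}\lambda^t$. The reward $s_{L+1}$ lies at distance $L$ from agent 1 and has $\delta_1(Rs_{L+1})=\lambda^L$.

For $\Gamma>1$ and $\lambda=1-1/\Gamma$, the gain is at most $\Gamma$ and $\lambda^L\ge e^{-L/(\Gamma-1)}$. So the lengths $6\Gamma$ and $18\Gamma$ in Theorem 3 cannot be reduced below $\Gamma-1$. For $\lambda=1$, the spectral condition holds but there is no decay, and the gain is $n$.

### E.2 Example: bounded gain with a large spectral radius

Take any $d$-regular graph with $d\ge22$, and binary states and actions. An agent plays 1 exactly when all $d$ of its neighbors are in state 1. Its next state equals its action with probability $1/2$ and is otherwise a fair bit. Then $H$ is half the adjacency matrix, so $\rho(H)=d/2$ and $\|T\|\le d/2$.

Run the system from $x\le y$ with $|x-y|=1$, using the same coins. The order is preserved, and at most $d^2$ agents can differ at time 2. Such an agent differs only if it follows its action and all its neighbors were in state 1 at time 1 in the upper trajectory. Hence

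$$\|T^2\|\le\tfrac12d^2(3/4)^d\le\tfrac12,\qquad\Gamma(\pi)\le\sum_{t\ge0}\|T^t\|\le d+2.$$

This bound holds for every $n$ and every such graph.

### E.3 Example: no test of fixed radius is exact

Place binary agents on a ring, with independent uniform actions and $s'_j=s_j\oplus a_j\oplus a_{j+1}$. The parity of the joint state is conserved, so the gain is infinite.

Now change the rule of one agent $k$ to $s'_k=s_k\oplus a_k$. The map from actions to state increments becomes a bijection. The next state is then uniform, so $T=0$ modulo constants and the gain is one.

Consider a test that accepts a ring exactly when the rules in each window of $2\kappa+1$ consecutive agents pass some check. If $n>2\kappa+1$, every window of the original ring also occurs in a modified ring. A test that accepts all the modified rings therefore accepts the original ring.
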